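# Class size versus reassignment in the re-publication of *t*-close tables

Claude

*Autonomous unpublished manuscript*

**Abstract** SABRE partitions a static table into Equivalence Classes (ECs) that satisfy $t$-closeness, and its authors ask for an extension to tables that undergo insertions and deletions. We show that no such extension can keep its ECs both stable and as small as in the static case. We consider one numerical sensitive attribute and a table of fixed size, a $1/j$ fraction of which is replaced between releases. Each release must be $t$-close under the Earth Mover's Distance. The publisher may reassign $R$ tuples per inserted tuple, in the amortized sense. With $J=\min\{j,\lceil 1/t\rceil\}$, we prove that ECs of size
$$\Omega\left(\frac1t\sqrt{1+\frac{\log J}{\log (R+2)}}\right)$$
are unavoidable in the worst case, even for a sliding window whose future is known. A deterministic online scheme matches this bound, up to a constant factor, whenever $R\ge\max\{6,\log^2(2J)\}$. A second scheme needs only $R=6$ and keeps ECs of size $O(\log(2J)/t)$. The schemes control EC size and the closeness of each release. They do not address quasi-identifier proximity or inference across releases.

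**Keywords** $t$-closeness · Re-publication · Earth Mover's Distance · Discrepancy · Recourse

## 1 Introduction

A published table satisfies $t$-closeness [10] if the distribution of the sensitive attribute (SA) in every EC is within distance $t$ of that in the table. Small ECs make a release more informative, but they cannot follow a distribution closely. For a numerical SA, ECs of $\Theta(1/t)$ tuples are sufficient, and in the worst case necessary [13]. They can be obtained by the method that Cao, Karras, Kalnis and Tan introduced with SABRE [5]: gather similar SA values in buckets, and give every EC its share of each bucket.

Cao et al. leave open how to re-publish a table after insertions and deletions. One could anonymize every version from scratch, but that may regroup almost all tuples after a small update. Each regrouped tuple has to be rewritten, and gives an adversary a new EC to intersect with the old one [4,16]. A publisher therefore wants to leave surviving tuples where they are.

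This is not always possible. In Table 1, the salaries *low*, *mid* and *high* stand for $0$, $1/2$ and $1$. The update deletes both low salaries of EC 1 and both high salaries of EC 2, and inserts four mid salaries. Wherever the new tuples go, EC 1 has no low salary, and its distance from the table is at least $1/8$. Exchanging two surviving tuples brings the distance back to zero.

**Table 1** An update that forces reassignment

| EC | First release | After the update | After an exchange |
|---|---|---|---|
| 1 | low, low, high, high | mid, mid, high, high | low, mid, mid, high |
| 2 | low, low, high, high | low, low, mid, mid | low, mid, mid, high |

One might hope that a few exchanges per update always preserve the static EC size. In this paper, we prove that they do not. Suppose that a table of fixed size, with one numerical SA, is released at least $1/t$ times while its contents turn over once. Then keeping all ECs within size $\kappa/t$ requires, in the worst case,
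$$(1/t)^{\Theta(1/\kappa^2)}$$
reassignments per insertion, and that many suffice. Here $\kappa$ is any sufficiently large constant and $t\to0$. Theorem 1 gives the general tradeoff, including the effect of less frequent releases.

The lower bound comes from a slow drift of the SA distribution. An EC that follows the drift with few changes is left with rounding errors at many scales, and these cannot cancel. The matching scheme keeps two ideas of SABRE, bucketization and recursive halving, and adds a rule for orienting each halving and a local search.

Section 2 reviews related work, and Sect. 3 defines the model and states the main theorem. We prove the lower bound in Sect. 4 and develop the schemes in Sect. 5. Section 6 discusses the scope of the results, and Sect. 7 concludes.

## 2 Related work

Li et al. [10] introduced $t$-closeness with the Earth Mover's Distance (EMD), and SABRE [5] was the first generalization algorithm designed for it. Soria-Comas et al. [13] analyzed EC size for $n$ ranked values. When $k$ divides $n$, one tuple from each of $k$ equal rank buckets gives an EMD of at most $(n-k)/(2(n-1)k)$, and order $1/k$ is unavoidable for $k\ll n$. Liang and Yuan [11] studied the complexity of optimal $t$-closeness. These results concern a single release. The streaming extension in [5] outputs each tuple once, so it does not face re-publication either.

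For evolving tables, Byun et al. [4] treat insertions, Xiao and Tao [16] treat insertions and deletions by $m$-invariance, and Li and Zhou [9] allow attribute values to change. These works enforce diversity-type guarantees. We know of no earlier bound that relates the size of $t$-close ECs to the number of reassignments.

The closest mathematical precedent for our lower bound is in discrepancy theory. Roth [12] proved that the discrepancy function of $N$ points in the unit square has $L_2$ norm $\Omega(\sqrt{\log N})$. Halász [8] proved the same in $L_1$, and Chen [6] extended Roth's method to weighted points. If one coordinate is read as time, Halász's theorem describes a single point set that only grows. We follow Roth's plan of finding error at every scale, and combine the scales by a square function, as is standard in that area [2]. Our setting also has deletions, $R$ reassignments per insertion, and ECs that change size, appear and disappear. The main new point is that reassignments reduce the bound by a factor of only $\sqrt{\log R}$, and that this factor is correct.

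Gupta et al. [7] initiated the study of fully dynamic discrepancy. For vectors in $[-1,1]^n$ and $T$ updates, they maintain two classes with discrepancy $O(\sqrt n)$, using $O(n\log T)$ amortized changes. Applied directly to our buckets, both bounds are polynomial in $1/t$. We borrow two of their devices: a tree that passes unassigned items upward, and local search on a quadratic potential. Our potential is a discrete logarithmic energy. Steinerberger [15] used such energies to generate well-distributed sequences, and the maximum principle that we need is classical in potential theory. Our orientation rule is the usual greedy choice of signs in balancing games [14].

## 3 Background

### 3.1 The Earth Mover's Distance

The SA has a fixed ordered domain of $m\ge2$ values, which we identify with $0,\frac1{m-1},\dots,1$. For a set $X$ of tuples, let $N_X(x)$ count those with SA value at most $x$. The numerical EMD of [5,10] between an EC $G$ and a table $\mathcal{DB}$ is
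$$EMD(G,\mathcal{DB})=\int_0^1\left|\frac{N_G(x)}{|G|}-\frac{N_{\mathcal{DB}}(x)}{|\mathcal{DB}|}\right|dx .$$
The EC is *$t$-close* if this is at most $t$. Throughout, $0<t\le1$, $\log$ has base 2, and $\|\cdot\|_1$ is the norm of $L_1[0,1]$.

### 3.2 Re-publication and its cost

We keep the parameters $\omega=j\cdot\mathcal I$ that [5] uses for windows.

**Definition 1** (*history*) An $(\omega,j)$-history is a sequence of tables $\mathcal{DB}_0,\mathcal{DB}_1,\dots$ of $\omega$ tuples each. Every *transition* from one table to the next deletes $\mathcal I=\omega/j$ tuples and inserts $\mathcal I$ new ones. Both $j$ and $\mathcal I$ are positive integers.

**Definition 2** (*recourse*) Release $i$ gives a label to each tuple of $\mathcal{DB}_i$. Its ECs are the nonempty sets of tuples that share a label. A *move* occurs when a tuple has different labels in two consecutive releases. A sequence of releases has *recourse* $R$ if, for every $s$, the first $s$ transitions contain at most $R(\omega+s\mathcal I)$ moves.

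Thus the budget is $R$ moves for each tuple that has ever entered the table. The publisher chooses the labels, so it can match the ECs of consecutive releases in the cheapest way.

Let $K(t,j,R)$ be the least $K$ with the following property. For every $m$ and $\omega$, some deterministic online scheme, on every $(\omega,j)$-history, has recourse $R$ and publishes only $t$-close ECs of at most $K$ tuples. If there is no such $K$, the value is infinite. Put
$$J=\min\{j,\lceil1/t\rceil\},\qquad \lambda=\sqrt{1+\frac{\log J}{\log(R+2)}} .$$

**Theorem 1** (Tradeoff) *There are absolute constants $c,C>0$ such that:*

*(a) $K(t,j,R)\ge c\lambda/t$ for every $R\ge0$;*

*(b) $K(t,j,R)\le C\lambda/t$ if $R\ge\max\{6,\log^2(2J)\}$;*

*(c) $K(t,j,R)\le 100(2+\ln 4J)/t$ if $R\ge6$.*

By (a), ECs of size at most $\kappa/t$ require $R+2\ge J^{c^2/\kappa^2}$. By (b), if $\kappa\ge2C$, they are attainable with $R=\max\{6,\log^2(2J),J^{2C^2/\kappa^2}\}$. This gives the statement in Sect. 1.

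## 4 The lower bound

### 4.1 Observations and challenges

**Definition 3** (*drifting window*) Let $m\ge1/t$ be even, and let $\mathcal I$ be a multiple of $m/2$. Form a stream of $2j$ batches of $\mathcal I$ tuples. Each of the first $j$ batches contains the lower $m/2$ values equally often, and each of the others contains the upper $m/2$ values equally often. For $0\le i\le j$, the table $\mathcal{DB}_i$ consists of batches $i+1,\dots,i+j$.

Fix any sequence of $t$-close releases of this history with at most $2R\omega$ moves in total. Every sequence with recourse $R$ qualifies. We regard ECs of different releases as different objects.

Let $F_\theta$ be the distribution function with density $2(1-\theta)$ on $[0,\frac12]$ and $2\theta$ on $[\frac12,1]$. The value $\frac a{m-1}$ lies in $[\frac am,\frac{a+1}m]$. Spreading the mass of every value evenly over its interval turns the distribution of $\mathcal{DB}_i$ into $F_{i/j}$, at a cost of at most $1/m\le t$. Hence, for an EC $G$ of release $i$,
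$$D_G:=N_G-|G|\,F_{i/j}\qquad\text{satisfies}\qquad\|D_G\|_1\le2t|G|. \tag{1}$$

All our estimates of $D_G$ from below rest on the fact that $N_G$ is integer-valued.

**Lemma 1** *Let $Z$ be an integer-valued step function on an interval, and let $\phi$ be an affine function whose values at the two ends differ by at least $1/2$. Then $|Z-\phi|\ge1/8$ on at least half of the interval.*

*Proof* The image of $\phi$ has length $y\ge1/2$, so it is covered by $\lceil y\rceil\le2y$ unit intervals. In each of them, the points within $1/8$ of an integer have measure $1/4$. Such points therefore make up at most half of the image. □

The function $|G|F_{i/j}$ rises by at least $1/2$ on one half of $[0,1]$. Lemma 1 gives $\|D_G\|_1\ge1/32$, and (1) yields the static bound
$$|G|\ge\frac1{64t}\ge\frac J{128}. \tag{2}$$

A single release can attain the order of (2). To go further, we compare an EC with its later versions, and have to answer two questions:

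1. If $D_G$ has errors at several scales, how much do they add up to in $L_1$?
2. Can an EC avoid these errors by changing its size as the table drifts?

### 4.2 Errors at separate scales

Set $\rho=64(R+1)$ and $B=\lceil64\rho\rceil$. For an integer $r\ge0$, divide $[0,1]$ into $2B^r$ equal intervals, called *$r$-cells*. Let $A_rf$ be the function obtained by averaging $f$ over each $r$-cell.

**Definition 4** (*active scale*) Scale $r$ is *active* for $f$ if $|A_{r+2}f-A_rf|\ge1/32$ on a set of measure at least $1/16$.

We use Burkholder's inequality [3, Theorem 3.1]: for every real martingale $f_0,\dots,f_n$ and every $y>0$,
$$y\cdot\Pr\Big[\Big(\sum_{i=1}^n(f_i-f_{i-1})^2\Big)^{1/2}>y\Big]\le3\max_i\mathbb E|f_i| . \tag{3}$$

**Lemma 2** *If at least $a>0$ scales are active for $f$, then $\|f\|_1\ge2^{-15}\sqrt a$.*

*Proof* Choose $n=\lceil a/2\rceil$ active scales of the same parity $p\in\{0,1\}$. For a uniformly random point of $[0,1]$, the sequence $A_pf,A_{p+2}f,\dots$ is a martingale whose terms have $L_1$ norm at most $\|f\|_1$.

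Count the chosen scales $r$ for which $|A_{r+2}f-A_rf|\ge1/32$ at the random point. This count is at most $n$ and has mean at least $n/16$. It is therefore at least $n/32$ with probability at least $1/32$. In that event, the square root in (3) is at least $\frac1{32}\sqrt{n/32}\ge\sqrt a/256$. Letting $y$ increase to $\sqrt a/256$ gives $3\|f\|_1\ge2^{-13}\sqrt a$. □

This answers the first question. For the second, call an insertion or a deletion one *event* for the label of the tuple concerned. A move is one event for each of its two labels. The whole history has at most
$$2\omega+4R\omega\le4(R+1)\omega \tag{4}$$
events.

**Definition 5** (*calm EC*) Let $\ell\ge1$ be an integer with $B^\ell\le j$. Put $s=\lceil j/B^\ell\rceil$ and $\delta=s/j$, so that $B^{-\ell}\le\delta\le2B^{-\ell}$. An EC $G$ of release $i$ is *$\ell$-calm* if $i+s\le j$ and its label has at most $\rho\delta|G|$ events between releases $i$ and $i+s$.

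Since $\rho\delta\le1/32$, the label of such a $G$ is still in use in release $i+s$. We call its EC $G'$ in that release the *successor* of $G$. It satisfies $|G|/2\le|G'|\le2|G|$.

**Lemma 3** *Let $G$ be $\ell$-calm, with successor $G'$ and $|G|\ge B^\ell$. Then scale $r=\lfloor\log_B|G|\rfloor-\ell$ is active for $D_G$ or for $D_{G'}$.*

*Proof* Write $k=|G|$, $k'=|G'|$, $\theta=i/j$ and $\theta'=\theta+\delta$. The choice of $r$ gives $B^r\le k\delta\le2B^{r+1}$. Consider
$$f=D_{G'}-D_G=Z-\phi,\qquad Z=N_{G'}-N_G,\qquad\phi=k'F_{\theta'}-kF_\theta .$$
The function $Z$ is integer-valued and has at most $\rho\delta k$ jumps. Also, $|k'-k|\le\rho\delta k$.

The function $\phi$ is affine on each half of $[0,1]$. Its increments over the two halves are
$$\alpha=(k'-k)(1-\theta')-k\delta,\qquad\beta=(k'-k)\theta'+k\delta .$$
Whatever the value of $k'$, we have $(1-\theta')\beta-\theta'\alpha=k\delta$. Hence $\gamma=\max\{|\alpha|,|\beta|\}$ satisfies
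$$B^r\le k\delta\le\gamma\le(1+\rho)k\delta\le4\rho B^{r+1}\le B^{r+2}/16 .$$
Let $X$ be a half on which $\phi$ changes by $\gamma$ in absolute value.

On each $r$-cell of $X$, the function $\phi$ changes by $\gamma/B^r\ge1$, while $A_rf$ is constant. Apply Lemma 1 to $Z$ and $\phi+A_rf$ on each such cell. It shows that $|f-A_rf|\ge1/8$ on a subset of $X$ of measure at least $1/4$.

The $(r+2)$-cells with a jump of $Z$ in their interior have total measure at most $\rho\delta k/(2B^{r+2})\le1/64$. Inside every other $(r+2)$-cell of $X$, the function $f$ varies by at most $\gamma/B^{r+2}\le1/16$, so $|f-A_{r+2}f|\le1/16$ there.

It follows that $|A_{r+2}f-A_rf|\ge1/16$ on a set of measure at least $1/8$. At each point of this set, the corresponding quantity is at least $1/32$ for $D_G$ or for $D_{G'}$. One of the two accounts for at least half of the set. □

### 4.3 Combining the scales

**Theorem 2** (Lower bound) *There is an absolute constant $c>0$ with the following property. In any sequence of $t$-close releases of the drifting window with at most $2R\omega$ moves, the ECs of size at least $c\lambda/t$ hold at least a quarter of the $(j+1)\omega$ published tuples.*

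*Proof* Let $L$ be the largest integer with $B^L\le\max\{1,J/128\}$. Since $B\ge128$, we have $L+2>\log_BJ$. As $\log B=O(\log(R+2))$, it follows that $L+1=\Omega(\lambda^2)$. If $L=0$, the theorem follows from (2), so assume $L\ge1$. Then $B^L\le j$ and, by (2), every EC has at least $B^L$ tuples.

Give each EC a weight equal to its size. The total weight is $T=(j+1)\omega$. Let $K_0$ be the largest integer such that the ECs of size at least $K_0$ weigh at least $T/4$. Call an EC *large* if its size exceeds $K_0$. The large ECs weigh less than $T/4$.

Fix $\ell\in\{1,\dots,L\}$, with $s$ and $\delta$ as in Definition 5. We discard four kinds of ECs.

1. *ECs of the last $s$ releases.* They weigh $s\omega\le\delta T\le T/16$.
2. *Other ECs that are not $\ell$-calm.* In Definition 5, each event is counted for at most $s$ ECs. By (4), these ECs weigh at most $4(R+1)\omega s/(\rho\delta)=j\omega/16\le T/16$.
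3. *Large ECs.* They weigh at most $T/4$.
4. *Calm ECs with a large successor.* Different ECs have different successors, and $|G|\le2|G'|$. These ECs therefore weigh at most $T/2$.

The remaining ECs weigh at least $T/8$. For each remaining $G$, put the mark $\ell$ on one of $G$ and $G'$ for which Lemma 3 supplies an active scale. An EC $H$ can receive this mark only on account of itself or of the EC whose successor it is. These two weigh at most $3|H|$ together. Hence the ECs marked $\ell$ weigh at least $T/24$, and none of them is large.

Summing over $\ell$, we find an EC $H$ with $|H|\le K_0$ and at least $L/24$ different marks. A mark $\ell$ provides an active scale for $D_H$ within distance 1 of $\lfloor\log_B|H|\rfloor-\ell$, because the sizes of an EC and its successor differ by a factor of at most 2. One scale can thus serve at most three marks, and $D_H$ has at least $L/72$ active scales. By (1) and Lemma 2,
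$$2tK_0\ge\|D_H\|_1\ge2^{-15}\sqrt{L/72}.$$
Therefore $K_0=\Omega(\lambda/t)$. □

Theorem 2 proves Theorem 1(a). It does not depend on how the releases are computed, so it also covers a publisher who knows the entire stream in advance.

## 5 Re-publication schemes

We first solve a problem on buckets alone, and return to $t$-closeness in Sect. 5.3.

Consider $M\ge2$ ordered buckets, $g$ labels, and an initially empty set of tuples. Each *update* inserts or deletes one tuple, and every tuple belongs to a fixed bucket. Let $z_G\in\mathbb Z^M$ count the tuples of label $G$ in each bucket, and let $\bar z$ be the mean of these $g$ vectors. Define
$$d_G(x)=\sum_{y\le x}\big(z_G(y)-\bar z(y)\big),\qquad\|d\|=\Big(\frac1M\sum_{x=1}^Md(x)^2\Big)^{1/2}.$$
SABRE's proportionality requirement, for ECs of equal size, amounts to $d_G=0$. We relax it as follows.

**Definition 6** (*balancer*) A *balancer* with error $E$ and cost $\mu$ is a deterministic online labeling procedure with two properties. After each update, $\|d_G\|\le E$ and $|d_G(M)|\le E$ for every label $G$. For every $n$, the first $n$ updates cause at most $\mu n$ relabelings.

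### 5.1 Redistribution by local search

Put $h=2+\ln M$. We let tuples of the same label repel one another, through the matrix of the next lemma.

**Lemma 4** *There is a symmetric positive definite $M\times M$ matrix $\Gamma$ such that, for every $\nu\in\mathbb R^M$ and $u=\Gamma\nu$:*

*(i) $\Gamma_{xx}\le h$ for all $x$;*

*(ii) if the maximum of $u$ is positive and is attained at $x$, then $\nu(x)>0$;*

*(iii) the prefix sums $d$ of $\nu$ satisfy $\|d\|\le2\|u\|_\infty$ and $|d(M)|\le\|u\|_\infty$.*

*Proof* Define $\partial:\mathbb R^M\to\mathbb R^{M-1}$ by $(\partial u)(x)=u(x)-u(x+1)$. Then $\Lambda=\partial^{\mathsf T}\partial$ is the Laplacian of a path. Set
$$\Gamma=\big(\Lambda^{1/2}+\tfrac1M\mathrm{Id}\big)^{-1},\qquad\text{so that}\qquad\nu=\Lambda^{1/2}u+u/M .$$

(i) The eigenvalues of $\Lambda$ are $4\sin^2\frac{\pi\xi}{2M}$ for $0\le\xi<M$. An orthonormal eigenbasis consists of the constant $M^{-1/2}$, for $\xi=0$, and the vectors $\sqrt{2/M}\cos\frac{\pi\xi(x-1/2)}M$, for $\xi\ge1$. Since $\sin\frac{\pi\xi}{2M}\ge\xi/M$,
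$$\Gamma_{xx}\le1+\sum_{\xi=1}^{M-1}\frac{2/M}{2\xi/M}\le h .$$

(ii) The matrix $P=\mathrm{Id}-\Lambda/2$ is symmetric and stochastic. On $[-1,1]$ we have $\sqrt{1-y}=1-\sum_{n\ge1}c_ny^n$, with $c_n>0$ and $\sum c_n=1$. Hence $\Lambda^{1/2}=\sqrt2(\mathrm{Id}-Q)$, where $Q=\sum c_nP^n$ is stochastic. At a maximum $x$ of $u$, this gives $(\Lambda^{1/2}u)(x)\ge0$, so $\nu(x)\ge u(x)/M>0$.

(iii) Let $u_0$ be $u$ minus its mean. Put $p=\partial\Lambda^{-1/2}u_0$, where the inverse is taken on vectors of mean zero. Then $\partial^{\mathsf T}p=\Lambda^{1/2}u$, so the prefix sums of $\Lambda^{1/2}u$ are $p(1),\dots,p(M-1),0$. Moreover, $p^{\mathsf T}p=u_0^{\mathsf T}u_0\le M\|u\|_\infty^2$. Every prefix sum of $u/M$ has absolute value at most $\|u\|_\infty$. Adding the two parts proves the claim. □

Write $u_G=\Gamma(z_G-\bar z)$. Procedure settle handles one update.

```
Procedure settle(update)
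1  Apply the update; an inserted tuple takes the first label;
2  while a tuple in some bucket x has a label G with
         u_G(x) - u_H(x) > 2h for some label H do
3      Change the label of that tuple to H;
```

**Theorem 3** (Local search) *For every $g$, Procedure settle is a balancer with error $4h$ and cost $5/2$.*

*Proof* Consider the potential $\Phi=\sum_G(z_G-\bar z)^{\mathsf T}\Gamma(z_G-\bar z)$. It is nonnegative and initially zero. Step 3 changes it by
$$-2\big(u_G(x)-u_H(x)\big)+2\Gamma_{xx}<-2h,$$
so the loop terminates.

At termination, $u_G-u_H\le2h$ in *every* bucket, for all $G$ and $H$. Otherwise, take a bucket $x$ that maximizes $u_G-u_H=\Gamma(z_G-z_H)$. By Lemma 4(ii), $z_G(x)>z_H(x)\ge0$. Thus $G$ has a tuple in $x$, and the loop would continue. Since $\sum_Hu_H=0$, averaging over $H$ gives $\|u_G\|_\infty\le2h$. Lemma 4(iii) now bounds the error by $4h$.

Suppose that the next update concerns label $G$ and bucket $x$. It changes $z_H-\bar z$ in that bucket by $\pm(\mathbf 1_{H=G}-1/g)$. Hence it changes $\Phi$ by
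$$\pm2u_G(x)+(1-1/g)\Gamma_{xx}\le5h .$$
Consequently, $n$ updates cause at most $5n/2$ relabelings. □

### 5.2 Redistribution by oriented halving

Our second balancer has a smaller error, but its cost grows with the number of labels. Let $M=b^L$ for integers $b\ge2$ and $L\ge1$, and let the number of labels be $q$, a power of two.

The *bucket tree* is the complete $b$-ary tree whose leaves are the buckets, in order. We process it bottom-up. A leaf receives the tuples of its bucket, and an internal node receives what its children pass up. A node that receives $n$ tuples sorts them by bucket, keeps the first $q\lfloor n/q\rfloor$, and passes up the rest. The tuples passed up by the root take the labels $1,2,\dots$ in order. A leaf shares its kept tuples equally among the labels.

An internal node $v$ keeps fewer than $bq$ tuples. It sends them down a complete binary tree whose leaves are the labels, as in SABRE's procedure *dichotomize*. We call the internal nodes of this second tree *forks*. At a fork $w$, an even number of tuples from $v$ arrive, sorted by bucket. Those in odd positions go to one side, and those in even positions go to the other.

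Let $\Delta_{v,w}(x)$ be the number of these tuples in buckets $1,\dots,x$ that go left, minus the number that go right. Then $|\Delta_{v,w}|\le1$, and $\Delta_{v,w}$ vanishes outside the buckets below $v$. Exchanging the two sides negates it. Define $U_{v,w}=0$ for a leaf $v$, and otherwise
$$U_{v,w}=\Delta_{v,w}+\sum_{v'\text{ child of }v}U_{v',w}.$$

**Orientation rule.** Choose the sides so that $\Delta_{v,w}$ has a nonpositive inner product with $\sum_{v'}U_{v',w}$. In a tie, the odd positions go left.

**Lemma 5** *This labeling can be maintained by a balancer with error $\sqrt L+1$ and cost $2bLq$.*

*Proof* We claim that $\sum_xU_{v,w}(x)^2\le e\,b^e$ when $v$ has height $e$. This holds for $e=0$. For $e\ge1$, the functions of the children have disjoint supports. The orientation rule therefore bounds the sum by $b^e+b(e-1)b^{e-1}=e\,b^e$. In particular, $\|U_{\mathrm{root},w}\|\le\sqrt L$.

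Ignore for now the tuples passed up by the root. Then $U_{\mathrm{root},w}$ is the total prefix count of the labels on the left of $w$, minus that of the labels on its right. Let $q_w$ be the number of labels below $w$. Passing from $w$ to one of its sides changes the mean prefix count per label by $\pm U_{\mathrm{root},w}/q_w$. Along the path to a label, these changes have total norm at most $\sqrt L\,(\frac12+\frac14+\cdots)\le\sqrt L$, and they vanish at $x=M$. The ignored tuples have distinct labels, so they alter each $d_G(x)$ by at most 1. This proves the error bound.

The prescribed vectors $z_G$ depend only on the number of tuples in each bucket. An update affects only one leaf and its $L$ ancestors. Summed over labels and buckets, the absolute changes in the prescribed counts are at most $q$ at the leaf, $2bq$ at each ancestor, and $2q$ for the tuples passed up by the root.

Apply the update first, giving an inserted tuple any label. The actual counts then differ from the prescribed ones by at most $(2bL+3)q+1\le4bLq$ in total. Within a bucket, relabeling a tuple from a label with a surplus to one with a deficit lowers this total by 2. Thus $2bLq$ relabelings suffice. □

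We remove the dependence on the number of labels by combining the two balancers.

**Theorem 4** (Composition) *Let $M=b^L$, and let $g$ be a power of two. There is a balancer with error $6\sqrt L$ and cost $28bh\sqrt L$.*

*Proof* Note that $h\ge2+L\ln2\ge\sqrt L$. Choose a power of two $q$ with $h/\sqrt L\le q<2h/\sqrt L$. If $g\le q$, use Lemma 5 directly.

Otherwise, use Theorem 3 to maintain $g/q$ groups, and use Lemma 5 to divide each group among $q$ labels. The deviation $d_G$ equals $1/q$ times the deviation of its group, plus the deviation of $G$ within the group. The error is therefore at most $4h/q+\sqrt L+1\le6\sqrt L$.

A change of group is a deletion from one inner balancer and an insertion into another. Hence $n$ updates cause at most $5n/2$ changes of group and at most $6n$ inner updates. The total number of relabelings is at most $(5/2+12bLq)n\le14bLq\,n\le28bh\sqrt L\,n$. □

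### 5.3 The scheme and its two instantiations

Closeness $t$ calls for about $1/t$ buckets. When releases are infrequent, we divide these among several balancers, so that the error depends only on $J$.

**Theorem 5** (From balancers to releases) *Let $M\ge4J$ and $E\ge1$. Suppose that, for every power of two $g$, there is a balancer on $M$ buckets with error $E$ and cost $\mu$. Then $K(t,j,2\mu+1)\le25E/t$.*

*Proof* If $\omega<24E/t$, publish each table as one EC. Otherwise, choose a power of two $g$ such that $k=\omega/g$ satisfies $12E/t\le k<24E/t$.

*The scheme.* Cut $[0,1]$ into $S=\lceil4/(tM)\rceil$ equal *slabs*, and each slab into $M$ equal buckets. A bucket has width at most $t/4$. Run one balancer per slab, all with the same $g$ labels. Feed them $\mathcal{DB}_0$ as $\omega$ insertions, and each transition as $2\mathcal I$ updates. If $S=1$, publish the labels of the balancer.

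If $S>1$, publish a corrected copy of the labels, and leave the balancers untouched. Imagine dealing all tuples cyclically to the labels, slab after slab. This defines a *quota* for each label in each slab. Each quota differs by less than 1 from a $1/g$ share of its slab. The same holds for the sum of a label's quotas over any initial run of slabs.

The count that a balancer gives a label differs from the quota by at most $E+1\le2E$. In each slab, relabel surplus tuples until all quotas are met. Within a slab, each label then only gains or only loses tuples, and at most $2E$ of them.

*Recourse.* Up to transition $s$, the balancers relabel at most $2\mu(\omega+s\mathcal I)$ times. If $S>1$, then $4J\le M<4/t$, so $J=j$ and $S\le8/(tM)\le2/(tj)$. The number of corrected tuples in one release is thus at most
$$2EgS\le2E\cdot\frac{\omega t}{12E}\cdot\frac2{tj}=\frac{\mathcal I}3 .$$
A tuple moves between two releases only if a balancer relabels it, or if it is corrected in one of the two. The recourse is therefore at most $2\mu+1$.

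*Size and closeness.* In both cases, a published EC satisfies $\big||G|-k\big|\le E$. Hence $11E/t\le|G|\le25E/t$.

For $1\le y\le SM$, let $e_G(y)$ be the number of tuples of $G$ in the first $y$ buckets, minus $1/g$ times that number for the table. Earlier slabs contribute at most 1 to $|e_G(y)|$. The corrections in the current slab contribute at most $2E$. What remains is the deviation in the current balancer, whose mean absolute value is at most $E$. So the mean of $|e_G|$ is at most $4E$.

Round every SA value down to the left end of its bucket. This shifts each of the two distributions by at most $t/4$ in EMD. After rounding, for $x$ inside bucket $y$,
$$N_G(x)-|G|\frac{N_{\mathcal{DB}}(x)}\omega=e_G(y)+\big(k-|G|\big)\frac{N_{\mathcal{DB}}(x)}\omega .$$
The right side has $L_1$ norm at most $5E$. For the original values, we conclude that $EMD(G,\mathcal{DB})\le5E/|G|+t/2\le t$. □

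*Proof of Theorem 1(b) and (c)* For (c), apply Theorem 5 to the balancer of Theorem 3, with $M=4J$. The recourse is 6, and ECs have at most $100(2+\ln4J)/t$ tuples.

For (b), take an integer $b$ with $2\le b\le4J$, and put $L=\lceil\log_b4J\rceil$ and $M=b^L\le(4J)^2$. Both $h$ and $L$ are $O(\log2J)$. Theorems 4 and 5 give ECs of size at most $150\sqrt L/t$, with recourse at most
$$57bh\sqrt L\le C_1b\log^{3/2}(2J)\le C_1bR^{3/4},$$
where $C_1\ge1$ is an absolute constant.

If $R\ge(2C_1)^8$, choose $b=\min\{4J,\lceil R^{1/8}\rceil\}$. The recourse is at most $2C_1R^{7/8}\le R$, and $L\le1+8\log(4J)/\log R=O(\lambda^2)$. If $R<(2C_1)^8$, the hypothesis $\log^2(2J)\le R$ bounds $J$ by an absolute constant, and (b) follows from (c). □

## 6 Discussion

First, we consider information quality. Theorem 2 concerns a quarter of all published tuples, so it also bounds the discernibility metric $\sum_G|G|^2$ [1]. Averaged over the releases of the drifting window, this metric is $\Omega(\omega\lambda/t)$. In the range of Theorem 1(b), our scheme keeps it at $O(\omega\lambda/t)$ in every release of every history. We make no such claim for the General Loss Metric used in [5], since our schemes do not look at quasi-identifiers. Our constants are not optimized, and the results describe growth rates rather than performance at customary values of $t$.

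Next, we consider privacy. Requiring each release to be $t$-close does not prevent inference from several releases together, and our schemes offer no guarantee against it. The lower bound, on the other hand, applies to every stronger principle that implies the $t$-closeness of each release.

Lastly, $m$-invariance [16] relies on counterfeit tuples, and one may ask whether they help here. Suppose that each release may add up to $\omega$ counterfeits, and that creating, removing or relabeling one counts as a move. Sizes and distributions of ECs now include the counterfeits, while closeness is measured against the true table. Then (1), (2), (4) and Lemmas 1–3 are unchanged. In the proof of Theorem 2, the total weight $T$ is at least $(j+1)\omega$, and the last $s$ releases weigh at most $2\delta T\le T/16$. The same lower bound on EC size follows.

## 7 Conclusion and future work

We have bounded how well SABRE, or any other method, can be extended to the re-publication of a fixed-size table with one numerical SA. For $R\ge\max\{6,\log^2(2J)\}$, the optimal worst-case size of $t$-close ECs is $\Theta\big(t^{-1}\sqrt{1+\log J/\log R}\big)$. The lower bound holds for all $R\ge0$ in the form of Theorem 1(a), so constant recourse cannot preserve the static EC size as $J$ grows.

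Our bounds do not match for $6\le R<\log^2(2J)$, and we give no upper bound for $R<6$. In particular, for constant $R\ge6$, the optimal size lies between the orders $t^{-1}\sqrt{\log 2J}$ and $t^{-1}\log 2J$. Closing this gap is one direction for future work. Another is to use the freedom that our balancers leave within each bucket to keep quasi-identifier values close, as SABRE does for a single release.
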